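# A Restarted Augmented Lagrangian Method with Simple Unconstrained Subproblems: Every Regular Accumulation Point Is a KKT Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ni gave an augmented Lagrangian method for equality constrained optimization in which each step requires one regularized linear system. They proved a stationarity property for one accumulation point of a bounded run. We add restarts from stored points and obtain such a property for every accumulation point of every sequence of points that the method evaluates. We assume twice continuously differentiable data, bounded positive semidefinite model matrices, and an objective that is bounded below along the iterates. The linear systems must satisfy a relative residual test. Then each accumulation point is stationary for the constraint violation, and each regular one, meaning feasible with a local error bound, is a KKT point. Nothing is assumed at the other accumulation points, and the iterates may be unbounded. Two infinitely differentiable examples show that the conclusion fails for the original method, for the inner iterates of a safeguarded augmented Lagrangian method, and for our method without its restarts.

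## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

with $f:R^n\to R$ and $c:R^n\to R^m$. The augmented Lagrangian (AL) method of Hestenes [1] and Powell [2] treats (1) through the functions

$$l(x,\lambda)=f(x)-\lambda^Tc(x),\qquad L(x,\lambda,\sigma)=l(x,\lambda)+\frac{\sigma}{2}\|c(x)\|^2. \tag{2}$$

Its classical form approximately minimizes $\Phi_k=L(\cdot,\lambda_k,\sigma_k)$ before changing the multiplier $\lambda_k$ or the penalty parameter $\sigma_k$. The methods in [3–6] may change these parameters after a single step. In the method of Zhang and Ni [6], that step minimizes

$$m_k(s)=\Phi_k(x_k)+\tilde g_k^Ts+\frac12s^T\tilde B_ks+\frac{\mu_k}{2}\|s\|^2, \tag{3}$$

where $\tilde g_k=\nabla\Phi_k(x_k)$ and $\tilde B_k=B_k+\sigma_kA_k^TA_k$. Here $A_k$ is the Jacobian of $c$ at $x_k$, the matrix $B_k$ is symmetric positive semidefinite, and $\mu_k>0$ is adjusted by a ratio test.

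The convergence results closest to ours are of three kinds.

The first kind concerns a subsequence. Theorems 6, 8, and 12 of [6] give a bounded run *one* accumulation point that is an infeasible stationary point, a KKT point, or a feasible point where the relaxed constant positive linear dependence condition (RCPLD) fails. The optimality results in [4, 5] also concern subsequences.

The second kind concerns the outer iterates of safeguarded AL methods [7]. Their feasible accumulation points are KKT points under weak conditions, such as RCPLD [8], cone continuity [9], or a local error bound. The last result is due to Andreani, Haeser, Prado, and Secchin [10] and was extended by Kanzow and Krüger [11]. These theorems cover points already selected for having a small AL gradient. They do not cover the steps between those points.

The third kind covers all iterates, and gives a single limit under a Kurdyka–Łojasiewicz condition. Examples are the results of Bolte, Sabach, and Teboulle [12], El Bourkhissi and Necoara [13], and Liu, Deng, Wang, and Wen [14]. They require the Jacobian to have full row rank, uniformly on a region containing the iterates.

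We prove a result for all evaluated points under a condition at the accumulation point alone. To our knowledge, no such result was available for an AL method on general smooth problems. The condition is the following.

**Definition 1.** Let $F=\{x\mid c(x)=0\}$. A point $x^*$ is *regular* if $x^*\in F$ and there is $K>0$ such that $\operatorname{dist}(x,F)\le K\|c(x)\|$ for all $x$ near $x^*$.

For (1), RCPLD means that the Jacobian has locally constant rank. It implies regularity [8]. The constraints $c(x)=(x^{(1)},x^{(1)}x^{(2)})^T$ at the origin show that the converse is false.

In unconstrained optimization, one passes from one accumulation point to all of them by noting that each passage near a nonstationary point lowers the objective by a fixed amount [15, Chapter 6]. For AL methods, increases of $\sigma_k$ near degenerate points can restore what the merit function has lost. The iterates may then pass the same regular non-KKT point infinitely often, as Section 4 shows. We prevent this by keeping a stack of nearly feasible points and returning to one of them when the merit function has risen too far. The algorithm does not know which stored points lie near regular points. The proof shows that a passage near a regular non-KKT point leaves an entry that is never discarded and that prevents the iterates from accumulating there.

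Section 2 states the algorithm, and Section 3 analyzes it. The main result is Theorem 13. Section 4 contains the counterexamples, and Section 5 concludes.

*Notations.* Norms are Euclidean, $x^{(i)}$ is the $i$th component of $x$, and $A(x)$ is the Jacobian of $c$. We write

$$c_k=c(x_k),\qquad v_k=\Phi_k(x_k),\qquad q_k=\sigma_k\|c_k\|^2,\qquad \varepsilon_k=(1+\log_2\sigma_k)^{-2}.$$

The letter $C$ denotes positive constants independent of the iteration index.

## 2. Algorithm

We take the model (3), the ratio test, and the schedule of multiplier updates from [6]. We bound $\mu_k$ below and reject steps longer than a fixed multiple of $\varepsilon_k$. The trial step must satisfy

$$\|\tilde g_k+(\tilde B_k+\mu_kI)s_k\|\le\frac{\mu_k}{4}\|s_k\|. \tag{4}$$

This test, which the exact minimizer of (3) passes, replaces the Cauchy decrease condition of [6]. The penalty parameter is increased when the AL gradient is small compared with the violation, in the spirit of Glad and Polak [16].

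The new component is a stack of *checkpoints* $(u,a,b)$, where $u\in R^n$ and $a<b$. We let $T$ denote the number $b$ in the top entry, with $T=+\infty$ for an empty stack. If a penalty increase raises the merit value above $T$, we try to move $u$ toward feasibility until its merit value is at most $a$. For this we use the Levenberg–Marquardt step

$$u^+=u-\big(A(u)^TA(u)+\|c(u)\|I\big)^{-1}A(u)^Tc(u). \tag{5}$$

Returning to a stored point is familiar from the watchdog technique [17]. Lu and Zhang [18] reset an AL method to a feasible point given in advance. Here no feasible point is known, and a checkpoint may have none nearby.

**Algorithm 2.**

*Step 0 (initialization).* Choose $0<\gamma_1<\gamma_2<1$, $0<\theta_1<1\le\theta_2<\theta_3$, positive numbers $\kappa,\Delta,\mu_{\min}$, and a nonempty compact set $\Lambda\subset R^m$. Choose $x_0$, $\lambda_0\in\Lambda$, $\sigma_0\ge1$, and $\mu_0\ge\mu_{\min}$. Put $R_0=\max\{\|c_0\|,1\}$ and $k=0$, and start with an empty stack. Any of $x,\lambda,\sigma,\mu,R$ that is not updated in an iteration keeps its value.

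*Step 1 (termination test).* If $\tilde g_k=0$ and $c_k=0$, stop at the KKT point $x_k$.

*Step 2 (store a checkpoint).* If $q_k\le1$ and $v_k+3\varepsilon_k\le T$, push $(x_k,\,v_k+\varepsilon_k,\,v_k+2\varepsilon_k)$.

*Step 3 (update the penalty parameter).* If $\|\tilde g_k\|\le\kappa\|c_k\|$, set $\sigma_{k+1}=2\sigma_k$, obtain $x_{k+1}$ from Procedure 3, increase $k$ by one, and go to Step 1.

*Step 4 (determine the trial step).* Choose $B_k$ and find $s_k$ satisfying (4). Put $\mathrm{Pred}_k=m_k(0)-m_k(s_k)$. If $\|s_k\|>\Delta\varepsilon_k$, set $\rho_k=0$ without evaluating any function. Otherwise set

$$\mathrm{Ared}_k=\Phi_k(x_k)-\Phi_k(x_k+s_k),\qquad \rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k.$$

If $\rho_k\ge\gamma_1$, set $x_{k+1}=x_k+s_k$. In all cases, set

$$\mu_{k+1}=\begin{cases}\max\{\mu_{\min},\theta_1\mu_k\},&\rho_k\ge\gamma_2,\\ \theta_2\mu_k,&\gamma_1\le\rho_k<\gamma_2,\\ \theta_3\mu_k,&\rho_k<\gamma_1.\end{cases}$$

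*Step 5 (update the multiplier).* If $\rho_k\ge\gamma_1$ and $\|c_{k+1}\|\le R_k$, set $R_{k+1}=R_k/2$ and choose any $\lambda_{k+1}\in\Lambda$, for example a projected least squares estimate. Increase $k$ by one and go to Step 1.

**Procedure 3 (restart).** Write $\Phi=L(\cdot,\lambda_k,2\sigma_k)$.

(a) If $\Phi(x_k)\le T$, return $x_k$. Otherwise let $(u,a,b)$ be the top entry.

(b) If $\Phi(u)\le a$, return $u$ and leave the entry on the stack.

(c) Compute $u^+$ by (5). If

$$\|c(u^+)\|\le\tfrac12\|c(u)\|\quad\text{and}\quad f(u^+)+\|c(u^+)\|^{1/2}\le a, \tag{6}$$

replace $u$ by $u^+$ in the entry and go to (b). Otherwise delete the entry and go to (a).

*Remark 4.* At iteration $k$, the levels $b$ decrease toward the top of the stack, with gaps of at least $\varepsilon_k$. Thus $T$ is the smallest of them. If $\{x_k\}$ is bounded, the condition $q_k\le1$ keeps these levels in a bounded interval, so the stack has $O((1+\log\sigma_k)^2)$ entries.

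## 3. Global Convergence

Throughout this section the algorithm is assumed not to stop in Step 1. The *run* is the sequence listing, in order of occurrence, all iterates $x_k$, all evaluated trial points $x_k+s_k$, and all points $u^+$. It contains every point at which a function or derivative is evaluated, so statements about it do not depend on how steps are grouped into iterations.

**Assumptions.** (A1) The functions $f$ and $c$ are of class $C^2$.

(A2) The matrices $B_k$ are symmetric positive semidefinite and bounded, and $f(x_k)\ge f_{\rm low}$ for some $f_{\rm low}\in R$ and all $k$.

These assumptions follow from those in [6], where $\{x_k\}$ is required to be bounded.

We call $k$ a *penalty iteration* if the test in Step 3 holds. Any other iteration is *successful* if $\rho_k\ge\gamma_1$, and *rejected* if not. For successful and rejected iterations, define

$$z_k=c_k+A_ks_k,\qquad y_k=\lambda_k-\sigma_kz_k,\qquad \hat g_k=\nabla f(x_k)-A_k^Ty_k.$$

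**Lemma 5.** *Under (A1)–(A2), whenever Step 4 is reached, $\mathrm{Pred}_k>0$ and*

$$\mathrm{Pred}_k\ge\frac{\mu_k}{4}\|s_k\|^2+\frac{\sigma_k}{2}\|A_ks_k\|^2,\qquad \|\hat g_k\|\,\|s_k\|\le C\,\mathrm{Pred}_k, \tag{7}$$

$$\frac{\mu_k}{4}\|s_k\|\le\|\tilde g_k\|\le\Big(\|\tilde B_k\|+\frac54\mu_k\Big)\|s_k\|. \tag{8}$$

*Proof.* Let $e_k$ be the residual vector in (4). Then

$$\mathrm{Pred}_k=\tfrac12s_k^T(\tilde B_k+\mu_kI)s_k-e_k^Ts_k,$$

which gives the first inequality in (7). Since $\hat g_k=e_k-(B_k+\mu_kI)s_k$ and $\mu_k\ge\mu_{\min}$, we have $\|\hat g_k\|\le C\mu_k\|s_k\|$, which gives the second. The upper bound in (8) follows from (4). In Step 4 we have $\tilde g_k\ne0$, so $s_k\neq0$ and $\mathrm{Pred}_k>0$. The lower bound in (8) follows from (7) and $\mathrm{Pred}_k\le\|\tilde g_k\|\|s_k\|$. $\square$

Put

$$\Lambda_{\max}=\max_{\lambda\in\Lambda}\|\lambda\|,\qquad d_k=(\lambda_k-\lambda_{k+1})^Tc_{k+1},\qquad D_k=\sum_{j\ge k}|d_j|.$$

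If $d_k\ne0$, then $|d_k|\le2\Lambda_{\max}R_k$ and $R_k$ is halved. Hence $D_0<\infty$ and $D_k\to0$. Moreover,

$$v_{k+1}=\begin{cases}v_k-\mathrm{Ared}_k+d_k,&k\text{ successful},\\ v_k,&k\text{ rejected}.\end{cases} \tag{9}$$

Let $T_k$ be the value of $T$ at the beginning of iteration $k$.

**Lemma 6.** *Procedure 3 is well defined and finite. At each penalty iteration,*

$$v_{k+1}\le\min\{v_k+q_k/2,\ T_{k+1}\}. \tag{10}$$

*If $\sigma_k\to\infty$, then*

$$v_k\le T_k+o(1). \tag{11}$$

*Proof.* If an entry has $c(u)=0$, then $\Phi(u)=f(u)\le a$ by Step 2 or by (6). Thus $c(u)\ne0$ in (c), and (5) is defined.

Each replacement at least halves $\|c(u)\|$. After finitely many replacements, $\Phi(u)\le f(u)+\|c(u)\|^{1/2}\le a$, and the test in (b) holds. The stack is finite, so the procedure terminates.

We have $\Phi(x_k)=v_k+q_k/2$. A return in (a) therefore gives (10). A return in (b) gives $v_{k+1}\le a<b=T_{k+1}<\Phi(x_k)$, so (10) holds again.

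Let $k'$ be the first index with $\sigma_{k'}=\sigma_k$. By (10), or because the initial stack is empty, $v_{k'}\le T_{k'}$. Either $T_k=T_{k'}$, or $T_k=v_i+2\varepsilon_i$ for some $k'\le i<k$. In both cases $v_i\le T_k$ for some $i\in[k',k]$, and (9) yields $v_k\le T_k+D_{k'}$. If $\sigma_k\to\infty$, then $k'\to\infty$, which proves (11). $\square$

As in [6], we treat unbounded and bounded penalty parameters separately.

### 3.1. The Case of Unbounded $\sigma_k$

**Lemma 7.** *If $\sigma_k\to\infty$, every accumulation point of the run is an accumulation point of $\{x_k\}$.*

*Proof.* Evaluated trial steps have length at most $\Delta\varepsilon_k\to0$, so only the points $u^+$ need attention. The bound $\|(A^TA+tI)^{-1}A^T\|\le1/(2\sqrt t)$ gives $\|u^+-u\|\le\frac12\|c(u)\|^{1/2}$. An entry pushed at iteration $j$ starts with $\|c(u)\|\le\sigma_j^{-1/2}$. By (6), the steps computed for this entry have total length at most $2\sigma_j^{-1/4}$.

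Consider a convergent subsequence of the points $u^+$. If it involves infinitely many entries, the length bound shows that its limit is a limit of the corresponding iterates $x_j$. Otherwise, infinitely many of its terms come from one entry. That entry is never deleted, and its points converge. Each call of Procedure 3 is finite, so infinitely many of these points are returned as iterates. $\square$

**Theorem 8.** *If (A1)–(A2) hold and $\sigma_k\to\infty$, then all accumulation points $x^*$ of $\{x_k\}$ have the same value of $\|c(x^*)\|$ and satisfy $A(x^*)^Tc(x^*)=0$.*

*Proof.* Following [4, 6], we first show that the violation has a single limiting value. Put

$$w_k=\frac{v_k-f_{\rm low}}{\sigma_k}+\Lambda_{\max}^2+1.$$

Then $w_k\ge\frac14\|c_k\|^2+1\ge\|c_k\|$. At a penalty iteration, (10) gives

$$w_{k+1}\le w_k-\frac{l(x_k,\lambda_k)-f_{\rm low}}{2\sigma_k}\le\Big(1+\frac{\Lambda_{\max}}{2\sigma_k}\Big)w_k.$$

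At other iterations, $w_{k+1}\le w_k+|d_k|$. The numbers $1/\sigma_k$ are summable over the penalty iterations, and $D_0<\infty$. Therefore $w_k$ converges. Its limit equals $\frac12\|c(x^*)\|^2+\Lambda_{\max}^2+1$ for every accumulation point $x^*$.

Suppose that $A(x^*)^Tc(x^*)\neq0$. Choose a closed ball $U$ of radius $r$ about $x^*$ on which $\|A^Tc\|\ge2\tau>0$. If $k$ is large and $x_k\in U$, then $\|\tilde g_k\|\ge2\tau\sigma_k-C$, so $k$ is not a penalty iteration.

For such $k$, either $\|A_k^Tz_k\|\ge\tau$ or $\|A_k^TA_ks_k\|\ge\tau$. In the first case $\|\hat g_k\|\ge\tau\sigma_k-C$, and in the second $\|A_ks_k\|\ge1/C$. Successful steps have length at most $\Delta$. In both cases, (7) shows that they satisfy $\mathrm{Ared}_k\ge\tau'\sigma_k\|s_k\|$ for a fixed $\tau'>0$.

Take a large $k$ with $\|x_k-x^*\|\le r/2$. A later penalty iteration occurs, so there is a first $j>k$ with $x_j\notin U$. By (9),

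$$w_j\le w_k-\tau'r/2+D_k.$$

This holds for arbitrarily large $k$, contrary to the convergence of $w_k$. $\square$

The next lemma collects consequences of regularity. Part (i) is a variant of the Polyak–Łojasiewicz inequality in [10]. Part (ii) uses the argument of Yamashita and Fukushima [19] with the parameter choice of Fan and Yuan [20].

**Lemma 9.** *Let (A1) hold and let $x^*$ be regular. There are a closed ball $U$ about $x^*$ and constants $\beta,C_1>0$ with the following properties for all $x\in U$.*

(i) *If $\|z-c(x)\|\le\frac12\|c(x)\|$, then $\|A(x)^Tz\|\ge\beta\|c(x)\|$.*

(ii) *If $c(x)\neq0$, the point $x^+$ given by (5) satisfies $\|x^+-x\|\le C_1\|c(x)\|$ and $\|c(x^+)\|\le\frac12\|c(x)\|$.*

(iii) *If $x^*$ is not a KKT point, there is $\tau>0$, independent of $x$, such that*

$$\|\nabla f(x)-A(x)^Ty\|\ge\tau-C_1\|y\|\,\|c(x)\|\quad\text{for all }y\in R^m. \tag{12}$$

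*Proof.* For $x$ near $x^*$, let $p$ be a nearest point of $F$ and put $e=x-p$. Write $c=c(x)$ and $A=A(x)$. Then $\|e\|\le K\|c\|$ and $c=Ae+O(\|c\|^2)$.

(i) We have $z^Tc\ge\frac12\|c\|^2$ and $\|z\|\le\frac32\|c\|$. Near $x^*$, it follows that

$$K\|c\|\,\|A^Tz\|\ge z^TAe\ge\tfrac14\|c\|^2.$$

(ii) The vector $s=x^+-x$ minimizes $\|c+As\|^2+\|c\|\|s\|^2$. Comparison with $-e$ bounds the minimum by $C\|c\|^3$. Hence $\|s\|\le C\|c\|$ and $\|c(x^+)\|\le C\|c\|^{3/2}$.

(iii) Choose rows $A_I(x^*)$ forming a basis of the row space of $A(x^*)$. Near $x^*$, the set $M=\{x\mid c_I(x)=0\}$ is a manifold containing $F$, with $M=R^n$ if $I$ is empty. We claim that $M$ and $F$ agree near $x^*$.

For $x\in M$ tending to $x^*$, we have $c(x)=A(x^*)e+o(\|e\|)$. The rows in $I$ give $A_I(x^*)e=o(\|e\|)$, and therefore $A(x^*)e=o(\|e\|)$. Thus $\|e\|\le K\|c(x)\|=o(\|e\|)$, which forces $e=0$ and proves the claim.

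Let $\Pi(p)$ be the orthogonal projector onto $\ker A_I(p)$, the tangent space of $M$ at $p$. It is continuous in $p$, and $A(p)\Pi(p)=0$ by the claim. Since $x^*$ is not a KKT point, $\Pi(x^*)\nabla f(x^*)\ne0$. Now (12) follows from

$$\|\nabla f(x)-A(x)^Ty\|\ge\|\Pi(p)\nabla f(x)\|-\|A(x)-A(p)\|\,\|y\|.\qquad\square$$

We next describe a passage near a regular non-KKT point. The penalty term $q_k$ may be large on arrival, and we must show that it becomes small before the iterates move away.

**Lemma 10.** *Suppose that (A1)–(A2) hold and $\sigma_k\to\infty$. Let $x^*$ be a regular accumulation point of $\{x_k\}$ that is not a KKT point, and let $U$ be given by Lemma 9. There are $r,\delta>0$, with $2r$ at most the radius of $U$, and pairs $i<j$ with $i$ arbitrarily large, such that no index in $[i,j]$ is a penalty iteration and*

$$\|x_k-x^*\|\le r,\quad q_k\le1\quad(i\le k\le j),\qquad v_i\le f(x^*)+\delta,\qquad v_j\le v_i-4\delta. \tag{13}$$

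*Proof.* First, we estimate the iterations with $x_k\in U$ and $k$ large.

None of them is a penalty iteration. Indeed, $\|\tilde g_k\|\le\kappa\|c_k\|$ and Lemma 9(i) would give $\beta\sigma_k\|c_k\|\le\sigma_k\|A_k^Tc_k\|\le C$. Then (12), with $y=\lambda_k-\sigma_kc_k$, would give $\|\tilde g_k\|\ge\tau-C/\sigma_k$. This contradicts $\|\tilde g_k\|\le\kappa\|c_k\|\le C/\sigma_k$.

Fix $\eta>0$ and suppose that $q_k>\eta$. If $\|A_ks_k\|>\frac12\|c_k\|$, then $\mathrm{Pred}_k\ge q_k/8$ by (7). Otherwise, Lemma 9(i) gives $\|\hat g_k\|\ge\beta\sigma_k\|c_k\|-C\ge\frac{\beta}{2}(\sigma_kq_k)^{1/2}$ for large $k$. Thus, for $k$ large depending on $\eta$,

$$\mathrm{Pred}_k\ge q_k/8\qquad\text{or}\qquad(\sigma_kq_k)^{1/2}\|s_k\|\le C\,\mathrm{Pred}_k. \tag{14}$$

For small $q_k$ we use

$$\|y_k\|\,\|c_k\|\le\Lambda_{\max}q_k^{1/2}+q_k+q_k^{1/2}\sigma_k^{1/2}\|A_ks_k\|.$$

By (12), there is $\eta_0>0$ such that $q_k\le\eta_0$ implies $\sigma_k\|A_ks_k\|^2\ge1$ or $\|\hat g_k\|\ge\tau/2$. We combine this with (7), with (14) for $\eta=\eta_0$, and with the bound $\Delta$ on successful steps. We obtain $\tau_1>0$ such that

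$$\mathrm{Ared}_k\ge\tau_1\|s_k\|\quad\text{for all large successful }k\text{ with }x_k\in U. \tag{15}$$

Choose $r$, at most half the radius of $U$, so that $|l(x,\lambda)-f(x^*)|\le1/8$ whenever $\|x-x^*\|\le r$ and $\lambda\in\Lambda$. Put $\delta=\min\{\tau_1r/20,\,1/8\}$.

Second, we find $i$. Let $k_0\to\infty$ along a subsequence with $x_{k_0}\to x^*$. Let $i\ge k_0$ be the first index with $q_i\le\delta$ or $x_i\notin U$. It exists because a later penalty iteration occurs. The penalty parameter has a constant value $\sigma$ on $[k_0,i]$. Put

$$E_k=v_k+D_k-\min_{U\times\Lambda}l.$$

For $k_0\le k<i$, we have $\delta/2\le q_k/2\le E_k\le Cq_k$. By (9), $E_k$ is nonincreasing on $[k_0,i]$, and it falls by at least $\gamma_1\mathrm{Pred}_k$ at a successful step. Also,

$$E_{k_0}/\sigma\le\tfrac12\|c_{k_0}\|^2+C/\sigma\to0.$$

Apply (14), with $\eta=\delta$, to the successful indices $k_0\le k<i-1$. A step satisfying the first alternative multiplies $E_k$ by at most a fixed factor less than one. There are $O(\log\sigma)$ such steps. Each has length at most $\Delta(1+\log_2\sigma)^{-2}$, so their total length tends to zero. A step satisfying the second alternative has

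$$\|s_k\|\le C\,\frac{E_k-E_{k+1}}{(\sigma E_k)^{1/2}}\le\frac{2C}{\sigma^{1/2}}\big(E_k^{1/2}-E_{k+1}^{1/2}\big).$$

These steps have total length $O((E_{k_0}/\sigma)^{1/2})$, which also tends to zero. The possible step with index $i-1$ has length at most $\Delta\varepsilon_{k_0}\to0$.

Hence $x_i\to x^*$. For large $k_0$ we therefore have $x_i\in U$ and $q_i\le\delta$, and so $v_i=l(x_i,\lambda_i)+q_i/2\le f(x^*)+\delta$.

Finally, let $j>i$ be the first index with $\|x_j-x^*\|>r/2$. It exists for the same reason as $i$. Successful steps tend to zero, so $\|x_j-x^*\|\le r$ for large $k_0$. The path from $x_i$ to $x_j$ has length at least $r/4$. By (9) and (15),

$$v_j\le v_i-\tau_1r/4+D_i\le v_i-4\delta.$$

For $i\le k\le j$, we also have $q_k/2=v_k-l(x_k,\lambda_k)\le\delta+D_i+1/8\le1/2$. $\square$

**Theorem 11.** *If (A1)–(A2) hold and $\sigma_k\to\infty$, every regular accumulation point of $\{x_k\}$ is a KKT point.*

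*Proof.* Suppose that $x^*$ is a counterexample, and take a pair $i<j$ from Lemma 10 with $i$ large. By (11), $T_i\ge v_i-\delta$. Since $q_j\le1$, after Step 2 of iteration $j$ we have

$$T<v_j+3\varepsilon_j\le v_i-3\delta,$$

whether or not that step pushes an entry. Thus the top entry at this moment was pushed at some iteration $k\in[i,j]$. By (13), it satisfies

$$\|x_k-x^*\|\le r,\qquad\|c_k\|\le\sigma_k^{-1/2},\qquad a=v_k+\varepsilon_k,\qquad b\le f(x^*)-2\delta.$$

We claim that this entry is never deleted. By Lemma 9(ii) and induction, all points obtained from $x_k$ by repeating (5) lie within $2C_1\sigma_k^{-1/2}$ of $x_k$. They therefore stay in $U$, and each step satisfies the first test in (6). Since $f(x_k)\le v_k+\Lambda_{\max}\sigma_k^{-1/2}$, each of these points also satisfies

$$f(u^+)+\|c(u^+)\|^{1/2}\le v_k+C\sigma_k^{-1/4}\le v_k+\varepsilon_k=a,$$

provided that $i$ was chosen large enough. This proves the claim.

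By Remark 4, $T\le f(x^*)-2\delta$ at all later times. Hence (11) gives $\limsup_{t\to\infty}v_t\le f(x^*)-2\delta$. However, along a subsequence with $x_t\to x^*$, we have $v_t\ge l(x_t,\lambda_t)\to f(x^*)$. This is a contradiction. $\square$

### 3.2. The Case of Bounded $\sigma_k$

**Theorem 12.** *If (A1)–(A2) hold and $\{\sigma_k\}$ is bounded, every accumulation point of the run is a KKT point.*

*Proof.* We consider only indices after the last penalty iteration. Then $\sigma_k=\sigma$ and $\varepsilon_k$ are constant, Procedure 3 is not called, and $\|\tilde g_k\|>\kappa\|c_k\|$. Since $v_k\ge f_{\rm low}-\Lambda_{\max}^2/2$, (9) gives

$$\sum_{k\text{ successful}}\mathrm{Pred}_k<\infty. \tag{16}$$

Let $U$ be a compact set. For $x_k\in U$, (7) and (8) give

$$\|\tilde g_k\|\,\|s_k\|\le C\,\mathrm{Pred}_k,\qquad\|\tilde g_k\|^2\le C\mu_k\mathrm{Pred}_k. \tag{17}$$

There is also a number $M$, depending on $U$, such that

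$$x_k\in U,\quad\mu_k\ge M\quad\Longrightarrow\quad\rho_k\ge1. \tag{18}$$

Indeed, a large $\mu_k$ gives $\|s_k\|\le\Delta\varepsilon_k$ by (8). If $\mu_k$ also exceeds a bound for $\|\nabla^2_{xx}L(x,\lambda,\sigma)\|$ over $\operatorname{dist}(x,U)\le\Delta$ and $\lambda\in\Lambda$, then $\Phi_k(x_k+s_k)\le m_k(s_k)$.

Suppose that an accumulation point $x^*$ of $\{x_k\}$ is not a KKT point. By compactness of $\Lambda$, the quantity $\|\nabla_xL(x,\lambda,\sigma)\|+\|c(x)\|$ has a positive lower bound on $U\times\Lambda$ for some closed ball $U$ about $x^*$. Hence $\|\tilde g_k\|\ge\tau>0$ whenever $x_k\in U$.

By (16) and (17), the successful steps starting in $U$ have finite total length. The iterates come arbitrarily close to $x^*$ at arbitrarily late times, so they eventually remain in $U$. By (18), $\{\mu_k\}$ is then bounded and infinitely many iterations are successful. The second inequality in (17) now contradicts (16).

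It remains to treat trial points. If evaluated trial points converge along a subsequence, the corresponding iterates lie in a compact set $U$. It suffices to show that $s_k\to0$ along this subsequence.

Suppose instead that $\|s_k\|\ge\delta>0$ for infinitely many of these indices. By (8), at these indices $\mu_k$ is bounded and $\|\tilde g_k\|$ is bounded away from zero. Rejected iterations change neither $x_k$ nor $\tilde g_k$. By (18), there is a first successful index $k'\ge k$, and $\mu_{k'}\le\max\{\mu_k,\theta_3M\}$. By (17), $\mathrm{Pred}_{k'}$ is bounded away from zero. This again contradicts (16). $\square$

### 3.3. The Main Result

Lemma 7 and Theorems 8, 11, and 12 together give the following.

**Theorem 13.** *Suppose that (A1)–(A2) hold. Then every accumulation point $x^*$ of the run of Algorithm 2 has these properties.*

(i) *It satisfies $A(x^*)^Tc(x^*)=0$, and $\|c(x^*)\|$ is the same for all accumulation points.*

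(ii) *If $x^*$ is regular, and in particular if it is feasible and satisfies RCPLD, then it is a KKT point.*

(iii) *If $\{\sigma_k\}$ is bounded, then $x^*$ is a KKT point without any constraint qualification.*

A feasible point $x^*$ is an *approximate KKT (AKKT) point* if $\nabla f(x^i)-A(x^i)^Ty^i\to0$ for some sequences $x^i\to x^*$ and $y^i\in R^m$ (see [9]). By the test in Step 3, every feasible accumulation point of the penalty iterates is an AKKT point. Thus the usual guarantee for outer iterates is retained.

The next theorem shows that restarts eventually cease on a large class of problems. Its inequality holds near every regular point, by Lemma 9(i). It also holds near every feasible point if $c$ is real analytic, by the Łojasiewicz gradient inequality [21] for $\|c\|^2$.

**Theorem 14.** *Suppose that (A1)–(A2) hold and $\{x_k\}$ is bounded. Suppose that each accumulation point is feasible and has a neighborhood on which $\|A(x)^Tc(x)\|\ge\beta\|c(x)\|^p$ for some $\beta>0$ and $p\in[1,2)$. Then parts (b) and (c) of Procedure 3 are executed only finitely often, and every accumulation point of the run is an AKKT point.*

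*Proof.* By Theorem 12 we may assume that $\sigma_k\to\infty$. We have $c_k\to0$, and by compactness one pair $\beta,p$ works at $x_k$ for all large $k$.

At large penalty iterations, $\sigma_k\|A_k^Tc_k\|\le C$. Hence $q_k\le C\sigma_k^{-\nu}$ with $\nu=2/p-1>0$. By (9) and (10), the increases of the merit value are summable. Thus $v_k$ converges, and the whole sequence $\{q_k\}$ is bounded. At a multiplier update, it follows that

$$|d_k|\le C\min\{R_k,\sigma_k^{-1/2}\}\le CR_k^{1/2}\sigma_k^{-1/4}.$$

Therefore $D_k=O(\sigma_k^{-1/4})$. For large $k$ and every penalty iteration $j\ge k$, we obtain

$$L(x_j,\lambda_j,2\sigma_j)\le v_k+C(\sigma_k^{-\nu}+\sigma_k^{-1/4})<v_k+2\varepsilon_k.$$

An entry pushed at such an iteration $k$ never reaches (b). There are only finitely many other entries. Each use of one of them either deletes it or lowers the merit value from $L(x_j,\lambda_j,2\sigma_j)$ by more than its fixed gap $b-a$. The merit value is bounded below and its increases are summable, so this happens finitely often.

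Suppose that an accumulation point $x^*$ of $\{x_k\}$ is not an AKKT point. Then $\|\nabla f(x)-A(x)^Ty\|\ge\tau>0$ for all $y$ and all $x$ in a ball $U$ of some radius $r$ about $x^*$. Since $c_k\to0$, no late penalty iteration occurs in $U$. By (7), successful steps from $U$ satisfy $\mathrm{Ared}_k\ge\|s_k\|/C$. After each late visit to within $r/2$ of $x^*$, the iterates must leave $U$, and $v_k$ falls by a fixed amount as they do so. This contradicts the convergence of $v_k$. Lemma 7 completes the proof. $\square$

## 4. Examples

Both examples prescribe the value and the gradient of $c$ at isolated points. At each such point we multiply an affine function by a smooth cutoff equal to one near the point, and we keep the supports disjoint. In the $j$th cycle, the coefficients are $O(2^{-j/2})$, the cutoff radius is a fixed multiple of $(j+2)^{-2}$, and there are $O((j+2)^2)$ points. The sum of these *bumps* converges uniformly together with all its derivatives, so it is of class $C^\infty$.

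**Example 15 (the original method).** The algorithm of [6] has no stack, no lower bound on $\mu_k$, and no bound on the step length. It computes a trial step in every iteration. It doubles $\sigma_k$ and divides an auxiliary parameter $\delta_k$ by four when

$$\mathrm{Pred}_k<\delta_k\sigma_k\min\Big\{\frac{\|c_k\|\max\{1,\|\tilde g_k\|\}}{\mu_k},\ \|c_k\|^2\Big\}. \tag{19}$$

Its multipliers are least squares estimates projected onto a box. We construct $C^\infty$ data and a bounded run having a feasible accumulation point where $\nabla c\ne0$ and the KKT conditions fail.

Take $n=2$, $m=1$, $B_k=I$, and exact steps. Use the multiplier box $[0,1]$, with $\lambda_0=0$, $\sigma_0=1$, $\delta_0=1/10$, and a small $\mu_0=\epsilon$. Let

$$f(x)=\varphi(x^{(1)}),\qquad c(x)=\omega(x^{(1)})\,x^{(2)}+e(x^{(1)}).$$

Here $\varphi$ is smooth, with $\varphi(t)=3t$ for $|t|\le1/4$ and $\varphi(t)=t+5$ for $|t-1|\le1/4$. The smooth function $\omega$ equals $0$ for $t\le1/4$ and $1$ for $t\ge3/4$. Put

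$$\mu_k=\theta_1^k\epsilon,\qquad p_j=\frac{\epsilon}{j+1},\qquad t_j=p_j+\frac1{1+\mu_{3j}}.$$

The function $e$ is a sum of bumps supported in $(0,1/4)$, with $e(t)=2^{-j/2}(\alpha_j+\beta_j(t-p_j))$ near $p_j$. Given $0<\eta_j\le p_j$, we determine $\alpha_j$ and $\beta_j$ from

$$3+\alpha_j\beta_j=\eta_j,\qquad p_j+\xi_j-\frac{3+2\beta_j(\alpha_j+\beta_j\xi_j)}{1+\mu_{3j+2}+2\beta_j^2}=t_{j+1}, \tag{20}$$

where $\xi_j=-\eta_j/(1+\mu_{3j+1}+\beta_j^2)$.

For $\epsilon=\eta_j=0$, system (20) has the nonsingular solution $(\alpha_j,\beta_j)=(3,-1)$. By the implicit function theorem, for small $\epsilon$ it has a solution close to $(3,-1)$, uniformly in $j$ and $\eta_j$. We take $\eta_j$ so small that $p_j+\xi_j$ lies in the interval about $p_j$ where $e$ is affine, and that $\eta_j^2\le4^{-j}/10$.

Start at $x_0=(t_0,0)$. We claim that $\lambda_k=0$ throughout and that the run is as follows. The symbol $\approx$ means equality up to an error tending to zero with $\epsilon$, uniformly in $j$.

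| $k$ | $x_k$ | $\sigma_k$ | $\tilde g_k$ | $\mathrm{Pred}_k$ | $\mathrm{Ared}_k$ |
|---|---|---|---|---|---|
| $3j$ | $(t_j,0)$ | $2^j$ | $(1,0)$ | $\approx1/2$ | $\approx3/2$ |
| $3j+1$ | $(p_j,0)$ | $2^j$ | $(\eta_j,0)$ | $\le\eta_j^2/2$ | $\ge\mathrm{Pred}_k$ |
| $3j+2$ | $(p_j+\xi_j,0)$ | $2^{j+1}$ | $\approx(-3,0)$ | $\approx3/2$ | $\approx3$ |

The matrices $\tilde B_k$ are diagonal, so the steps follow from the definitions of $t_j$ and $\xi_j$ and from (20). In the middle row, $\mathrm{Ared}_k\ge\mathrm{Pred}_k$ because $f$ and $c$ are affine along the step. Every ratio is at least one, so $\mu_k=\theta_1^k\epsilon$ as assumed.

The right side of (19) is zero in the first row, at least $4^{-j}/10$ in the second, and at most $1/2$ in the third. Hence $\sigma_k$ doubles exactly in the second row. The least squares multiplier is zero at the points of the first row and negative at the others, so its projection is always zero. This proves the claim.

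Now $x_{3j}\to x^*=(1,0)$, where $c(x^*)=0$, $\nabla c(x^*)=(0,1)^T$, and $\nabla f(x^*)=(1,0)^T$. Thus Theorem 8 of [6] cannot be extended to all accumulation points of that algorithm.

The same points also form a run of a safeguarded AL method. Its outer iterates $(p_j+\xi_j,0)$ have AL gradients of norm at most $\eta_j\to0$. The first-order multiplier estimates are projected to zero. The violation decreases by a factor close to $2^{-1/2}$, so a rule that doubles $\sigma$ unless the violation is halved doubles it each time. The inner iterates accumulate at $x^*$. Hence the theorems on outer iterates do not extend to inner iterates.

**Example 16 (short steps do not replace the stack).** We show that Theorem 13(ii) fails if Step 2 is omitted from Algorithm 2.

Take $n=3$, $m=1$, $f(x)=x^{(1)}$, $\Lambda=\{0\}$, $B_k=0$, and exact steps. Let $\gamma_1\le1/2$ and $\theta_2=\sigma_0=\mu_0=\mu_{\min}=\Delta=1$. Let $c$ be the sum of $\omega(x)x^{(2)}$ and bumps. Here $\omega$ is smooth, equals one near the origin, and vanishes when $(x^{(1)})^2+(x^{(2)})^2\ge1$. The bumps have radius less than one and are centered at iterates at distance at least two from the third coordinate axis. The origin is then regular and is not a KKT point.

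At the center $x$ of a bump, put $\alpha=\sigma^{1/2}c(x)$ and $w=\sigma^{1/2}\nabla c(x)$. The merit value is $x^{(1)}+\alpha^2/2$. With $e_1=(1,0,0)^T$, the step is the solution of

$$e_1+\mu s+(\alpha+w^Ts)w=0. \tag{21}$$

Suppose that $\alpha\ge1$, and let $s$ be any vector with $0<\|s\|\le\min\{1/8,1/\mu\}$. We can make $s$ the solution of (21). Let $\zeta\ge1/2$ be the larger root of $\zeta^2-\alpha\zeta+(e_1+\mu s)^Ts=0$, and set $w=-(e_1+\mu s)/\zeta$. Then (21) holds, $\|w\|\le4$, and $\mathrm{Pred}\le(\mu+16)\|s\|^2/2$. We choose the next value of $\alpha$ so that $\mathrm{Ared}=\mathrm{Pred}$. We call this *steering*.

Put $h_j=1/(j+1)$. Cycle $j$ starts at $(3,0,h_j)$ with $\sigma=2^j$ and has four parts.

1. The iterates move in the direction $-e_1$ until $x^{(1)}\le-30$. While $x^{(1)}\ge-2$, we place no bump. Afterward we prescribe $\alpha^2/2=\frac34(-2-x^{(1)})$, with $w=0$ except at the last point. Each step is $-e_1/\mu$. It is accepted once it meets the length bound, because $\mathrm{Ared}\ge\mathrm{Pred}/2$.
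2. We steer parallel to the second axis until $x^{(2)}=3$.
3. At the point reached, we prescribe $w=-e_1/\alpha$. Then $\tilde g=0$, and $\sigma$ doubles. In terms of the value of $\alpha$ before doubling, the next step is $e_1/(\mu+2/\alpha^2)$. Once it meets the length bound, we make $\mathrm{Ared}=\mathrm{Pred}\le1/2$.
4. We steer along straight segments to $(3,3,h_j)$ and then to $(3,0,h_{j+1})$. We place no bump at the last point, which only increases $\mathrm{Ared}$.

On each steered segment we use equal steps with length between $\frac12\epsilon(j+2)^{-2}$ and $\epsilon(j+2)^{-2}$. Rejections occur only through the length bound in parts 1 and 3, where $\|s\|\le1/\mu$. Hence $\mu\le\theta_3(j+2)^2$ throughout cycle $j$. For a small fixed $\epsilon$, the steered steps are therefore admissible, and together they lower the merit value by at most $1/2$ per cycle.

Part 1 ends with $x^{(1)}\ge-31$ and $21\le\alpha^2/2\le22$. Thus $\alpha^2/2\ge20.5$ in part 2, and the merit value is at least $10$ after the doubling. It remains at least $9$ until the last step of part 4, while $x^{(1)}\le3$. So $1\le\alpha\le10$ whenever we steer, and the construction is consistent.

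All accepted steps in cycle $j$ have length at least $(j+2)^{-2}/C$. Consecutive segments meet at right angles, and $h_j-h_{j+1}\ge(j+2)^{-2}$. Each iterate of cycle $j$ is therefore at distance at least $(j+2)^{-2}/C$ from every different iterate, and the bumps can be given disjoint supports. Except at the intended penalty iterations, $\|\tilde g\|\ge(j+2)^{-2}/C$, whereas $|c|\le10\cdot2^{-j/2}$. A sufficiently small $\kappa$ excludes all other penalty iterations.

The resulting iterates are bounded, and those of part 1 accumulate at the origin.

## 5. Conclusions

We have strengthened the convergence theorem of Zhang and Ni for a method using the same regularized subproblem. The conclusion covers all accumulation points of all evaluated points. A local error bound at the point in question replaces RCPLD, and a lower bound on the objective values replaces boundedness of the iterates.

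The method needs a residual test for the linear systems, safeguards on the regularization parameter and the step length, and a stack of checkpoints. The examples show that the original algorithm lacks the stronger property and that the stack cannot be removed from ours. We have not studied convergence rates or numerical performance.
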